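# MONOTONE RATES WITHOUT REVERSIBILITY: ADMISSION CONTROL IN MULTI-CLASS TWO-SIDED QUEUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-sided queue whose state is a single integer, monotone rates keep the optimal bias polynomial even though the diameter is exponential. We ask whether this survives when waiting entities keep their class, so that rates and rewards depend on the whole composition of the queue. Such systems need not be reversible and can mix exponentially slowly. We prove that it does survive, for every compatibility graph and arbitrary rewards. With $d$ classes, capacity $S$ and bounded rates, the span of the optimal bias is $O(S^{2d+2})$, and some models have span at least $S^{d/2-3}$. When each waiting entity abandons at a rate bounded below, the span is at most the product of the offered loads, up to logarithms, and the exponent of this product is optimal. The proof shows that any configuration a controller can sustain can also be built from an empty queue, by guessing one integer per class. Polynomial, diameter-independent regret follows for any fixed number of classes.

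## 1 INTRODUCTION

Entities in a two-sided market seldom become interchangeable once admitted. Waiting passengers have different destinations, and waiting tasks require different skills. The composition of the queue then determines who can be matched, who is willing to join, and who gives up.

Learning to control such a system is difficult because queueing models often have an exponential diameter (Anselmi et al., 2022; Weber et al., 2024). Modern algorithms replace the diameter by the span of the optimal bias (Fruit et al., 2018; Boone & Zhang, 2024; Zamir et al., 2026). This helps only if the span is known to be small.

The closest work is *Reinforcement Learning for Admission Control in Two-Sided Queueing Systems*, which we cite as (TSAC). There, an entity's type is forgotten on admission, so the state is an integer. Under monotone rates, its Proposition 3 bounds the bias difference between adjacent states by $O(S)$. The proof uses the birth-death structure and reversibility, and the extensions proposed in that paper go through product forms. Product forms also underlie the work on networks by Anselmi et al. (2024) and on quasi-reversible systems by Comte & Moyal (2025).

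This leaves open whether monotonicity alone is responsible for the polynomial bound. With several classes, monotone rates make the queue a *competitive* system, in which every class discourages every other. Two classes can already exclude each other for an exponentially long time, and competitive differential equations can have essentially arbitrary long-run behavior (Smale, 1976). Forward coupling also breaks down. A shorter queue loses fewer entities, overtakes a longer one in some class, and is then no longer comparable with it.

We show that monotonicity is nevertheless enough, by constructing the comparison path backward in time. The idea that reversing time makes a competitive flow order-preserving is due to Hirsch (1982), and backward constructions are familiar from perfect sampling (Propp & Wilson, 1996; Fill, 1998). The new step is that our backward path is determined by one integer per class, so a controller who cannot see the future can guess it.

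### 1.1 CONTRIBUTIONS

We show that a controller starting from an empty queue can reproduce, with inverse-polynomial probability, the state of any other controller started anywhere (Proposition 1). This bounds the optimal bias (Proposition 2) and the regret (Proposition 5). To our knowledge these are the first polynomial bounds for multi-class queues with general monotone interactions. We also prove that the degree must grow linearly with the number of classes (Proposition 3), and that natural weakenings of the assumption permit exponential bias (Proposition 4).

### 1.2 PAPER STRUCTURE

Section 2 gives the model, Section 3 the imitation algorithm, and Section 4 the bias and regret bounds. Complete proofs are in the Appendix.

## 2 PROBLEM FORMULATION

There are $d$ classes of waiting entities, counting both customers and servers. The state $x$ lists the number waiting in each class. The state space $\mathcal X\subseteq\{0,\dots,S\}^d$ is downward closed in the coordinatewise order, which allows both separate and shared buffers.

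There are $N$ arrival types. Type $i$ arrives at rate $\mu_i(x)$ and offers a set of moves $D_i(x)\subseteq\{\pm e_1,\dots,\pm e_d\}$, each keeping the state in $\mathcal X$. The move $+e_j$ lets the arrival wait in class $j$, and $-e_j$ matches it with a waiting class-$j$ entity. At most one move in $D_i(x)$ is positive. The agent chooses a move or rejects the arrival. The *joining rate* of class $j$ is
$$\lambda_j(x)=\sum_{i:\,e_j\in D_i(x)}\mu_i(x).$$
Class-$j$ abandonments occur at rate $\gamma_j(x)$, which is zero when $x_j=0$. The total event rate is at most $q^{\max}$.

**Assumption 1.** *Every $\lambda_j$ is non-increasing on $\mathcal X$ and every $\gamma_j$ is non-decreasing. Moreover, $\gamma_j(x)\ge q>0$ whenever $x_j>0$.*

We write $\kappa=q^{\max}/q$. No monotonicity is required of arrivals that can only be matched.

Any compatibility graph fits this model. An entity can join only if there is room and no compatible partner is waiting, and the indicator of this condition is non-increasing. Thus $\lambda_j$ is non-increasing provided the arrival rate is non-increasing over the states where the entity would wait. The model of (TSAC) is the case $d=2$, with $\mathcal X$ contained in the two axes.

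We obtain sharper bounds when every waiting entity is individually impatient.

**Assumption 2.** *Assumption 1 holds, and for some $\theta>0$ every function $\gamma_j(x)-\theta x_j$ is non-decreasing.*

In this case $\rho_j=\lambda_j(0)/\theta$ is the offered load of class $j$, and we put $\Pi=\prod_j(1+\rho_j)$.

Rewards are earned at moves, at abandonments and per unit time, and depend arbitrarily on the state. An action $a$ specifies a response to each type. Let $\bar r(x,a)$ be its reward rate and $Q^a$ its generator. All reward rates lie in an interval of length $R$.

The empty state is reachable under every policy, so the model is unichain. The optimality equation
$$g^*=\max_a\{\bar r(x,a)+Q^ah(x)\}\tag{1}$$
therefore has a solution (Puterman, 2005), and $h$ is unique up to a constant. We study the span $H=\max h-\min h$. If $V_T(x)$ is the optimal expected reward from $x$ over $[0,T]$, then (1) and Dynkin's formula give
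$$|V_T(x)-g^*T|\le H.\tag{2}$$

## 3 IMITATION ALGORITHM

A *leader* $X$ starts in any state and uses any policy. A *follower* $Y$ starts empty and tries to equal the leader at a fixed time $\tau$. The follower knows the rates, and serves only as a device for bounding $H$.

Fix $\varepsilon\in(0,1/2]$, let $\ell=\lceil\log(2d/\varepsilon)\rceil$, and set
$$\tau=\begin{cases}3\ell S^2/q&\text{under Assumption 1,}\\(\ell+\log S)/\theta&\text{under Assumption 2,}\end{cases}\qquad n_j=\lceil2\lambda_j(0)\tau\rceil+\ell.$$
Let $\mathcal J$ be the family of maximal supports of states in $\mathcal X$. A *seed* is a vector $m$ such that, for some $J\in\mathcal J$, we have $m_j\in\{0,\dots,n_j-1\}$ on $J$ and $m_j=\infty$ elsewhere. The number of seeds is
$$K=\sum_{J\in\mathcal J}\prod_{j\in J}n_j.$$

---
**Algorithm 1** Delayed Imitation

1. Draw a seed $m$ uniformly at random.
2. Simulate the leader, coupled to the follower as in Appendix A.
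3. For each $j$, ignore the first $m_j$ entities that the leader admits to class $j$.
4. Copy every later admission to class $j$, provided $Y\le X$ just before it.
5. Reject all other arrivals, and never match.

---

**Proposition 1.** *Let Assumption 1 or 2 hold. For every leader, there is a policy started from the empty state such that, for all $F\subseteq\mathcal X$,*
$$P(Y(\tau)\in F)\ge\frac{P(X(\tau)\in F)-\varepsilon}{K}.$$

The follower must start each class with a deficit that the leader's additional departures will exactly use up. These departures depend on the deficits of all the classes, so the right seed solves a fixed-point problem. The proof solves it by undoing the events one at a time.

**Corollary 1.** *Suppose state $z$ has stationary probability $\nu>0$ under some stationary policy. Then $z$ can be reached from any state in expected time at most $6K\tau/\nu$, where $K$ and $\tau$ are evaluated at $\varepsilon=\nu/2$.*

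Since $K\tau$ is polylogarithmic in $1/\nu$, a state is exponentially hard to reach only if it is exponentially rare under every stationary policy.

## 4 REGRET BOUNDS

### 4.1 BOUNDING THE BIAS

Let $\alpha=\max_{J\in\mathcal J}|J|\le d$ be the largest number of classes that can wait simultaneously.

**Proposition 2.** *Let Assumption 1 or 2 hold, and evaluate $K$ and $\tau$ at $\varepsilon=1/2$. Then*
$$H\le 8RK\tau.$$
*For fixed $d$, this gives $H=O(R\kappa^{\alpha}S^{2\alpha+2}/q)$ under Assumption 1, and $H=\tilde O(R\Pi/\theta)$ under Assumption 2, where $\tilde O$ hides powers of $\log S$.*

For the one-dimensional model, the argument of (TSAC) gives the better span $O(RS^2/q)$. One might hope for a bound of fixed degree in every dimension. The next result rules this out.

**Proposition 3.** *Fix $k\ge8$. There are two families of models, with $R=1$ and $S\to\infty$, in which $H\ge T_*$:*

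1. *models satisfying Assumption 1, with $d=k$, $q=1$, $\kappa$ depending only on $d$, and $T_*=S^{d/2-3}$;*
2. *models satisfying Assumption 2, with $d=2k$, $\theta=1$, $\Pi=S^{k+o(1)}$, and $T_*=\Pi^{1-12/d}$.*

*In both families, every policy started from the empty state has expected regret at least $(1-o(1))T$ at all times $T\le T_*$.*

Hence the worst-case span for bounded rates is $S^{\Theta(d)}$. Under Assumption 2, the factor $\Pi$ cannot be replaced by $\Pi^{1-c}$ for any absolute constant $c>0$.

In these models, servers appear only while the customer vector is close to a certain closed curve. Once there, the agent can use the servers to correct its errors. Getting there without them requires almost all classes to hit a narrow target at the same moment. The server arrival rate is non-decreasing in the customer vector, as (TSAC) would require.

It remains to ask whether Assumption 1 is the right multi-class notion of monotonicity.

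**Proposition 4.** *There are models with $d\le3$, bounded rates, $q\ge1$, $R=1$ and $H\ge2^{S/2-7}$ under each of the following changes to Assumption 1:*

1. *each joining rate is only required to be non-increasing in its own class;*
2. *each abandonment rate is only required to be non-decreasing in its own class;*
3. *only the total arrival rate, rather than each joining rate, is required to be non-increasing.*

In the first example, the two classes may be read as customers and incompatible servers, each attracted by the other's presence. Such attraction is allowed in (TSAC), where the two sides never wait together. It cannot be carried over to general compatibility graphs.

### 4.2 REGRET ANALYSIS

We state the learning result for the uniformized model. Scale time so that $q^{\max}=1$. In each slot at most one event occurs, with probability equal to its rate. The moves and rewards are known, all reward parameters lie in $[-1,1]$, and the rates are unknown. The regret is $g^*T$ minus the reward collected in $T$ slots.

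**Proposition 5.** *Let Assumption 1 or 2 hold, and let $\bar H\ge1+K\tau$ be known, with $\varepsilon=1/2$. There is an algorithm whose regret, with probability at least $1-\delta$, is*
$$\tilde O\Big(\sqrt{\bar H\,|\mathcal X|\,d(N+d)\,T}+\bar H\,|\mathcal X|\,d(N+d)^2\Big).$$

The algorithm is FOCUS (Zamir et al., 2026), and our contribution is the bound on its span parameter. For fixed $d$, the result is polynomial in $S$, $N$ and $\kappa$. We do not claim that it is minimax optimal.

## 5 CONCLUSION AND FUTURE WORK

Monotone rates control the optimal bias in every fixed dimension, without reversibility, a product form or rapid mixing. Under individual impatience, the exponent of the bound is optimal as the number of classes grows. For bounded rates, the worst-case degree lies between $d/2-3$ and $2d+2$, and we have not closed this gap. Networks in which entities move between classes are also left open.

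## A BEHAVIOR UNDER DELAYED IMITATION

### A.1 THE COUPLING

We construct the leader and one follower $Y^m$ for each seed on a common probability space. In this section, an *admission* means a move $+e_j$.

Let $\beta(u)=q\,1_{u>0}$ under Assumption 1, and $\beta(u)=\theta u$ under Assumption 2. The residual rate
$$\tilde\gamma_j(x)=\gamma_j(x)-\beta(x_j)$$
is non-negative, non-decreasing, and zero when $x_j=0$. All Poisson clocks below are independent.

*Residual clocks.* Class $j$ has a clock of rate $q^{\max}$ whose rings carry uniform marks $U\in[0,q^{\max}]$. At a ring, each system, leader or follower, loses a class-$j$ entity exactly when its state $y$ satisfies $U<\tilde\gamma_j(y)$.

*Base clocks under Assumption 1.* We use the classical device of running independent clocks until a difference is absorbed (Lindvall, 1992). Class $j$ has clocks $C_j,C_j'$ of rate $q$, and a counter $W_j$ started at $S$. A ring of $C_j$ removes a class-$j$ entity from the leader, if it has one.

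While $W_j>0$, followers use $C_j'$ for these removals. During this time, a ring of $C_j$ lowers $W_j$ by one, and a ring of $C_j'$ replaces it by $\min(W_j+1,S)$. Once $W_j=0$, it stays there and followers use $C_j$. Define $Z_j=(X_j-W_j)^+$.

*Base clocks under Assumption 2.* Class $j$ has clocks $C_{j,1},\dots,C_{j,S}$ of rate $\theta$. A ring of $C_{j,u}$ removes a class-$j$ entity from each system holding at least $u$ of them. Let $Z_j$ start at zero and respond to these clocks in the same way. It also increases by one at each class-$j$ admission of the leader. It becomes $(Z_j-1)^+$ when the leader loses a class-$j$ entity by a match or a residual ring.

In both cases, every system has the correct abandonment rates. The process $Z$ will be a ceiling for the backward path.

**Lemma 1.** *We have $Z(0)=0$, $Z\le X$, and $P(Z(\tau)\ne X(\tau))\le\varepsilon/2$. Moreover, $Z_j$ changes only as follows.*

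1. *At a class-$j$ admission of the leader, it increases by at most one.*
2. *When the leader loses a class-$j$ entity by a match or a residual ring, it becomes $(Z_j-1)^+$.*
3. *At a base ring of class $j$, the same map $\phi$ is applied to $Z_j$ and to every $Y_j^m$. This map is either the identity or $\phi(z)=z-1_{z\ge u}$ for some $u\ge1$.*

*Proof.* Consider Assumption 1. The first two claims and items 1 and 2 follow from the formula for $Z_j$. For item 3, a ring of $C_j$ with $W_j>0$ leaves $Z_j$ unchanged, including when $X_j=0$. A ring of the clock currently used by the followers replaces $Z_j$ by $(Z_j-1)^+$, including when $W_j=S$.

The counter is a symmetric random walk, reflected at $S$ and absorbed at zero. From any position, its mean absorption time is at most $S(S+1)/(2q)\le S^2/q$. Markov's inequality on $\ell$ consecutive intervals gives $P(W_j(\tau)>0)\le3^{-\ell}$.

Under Assumption 2, the pathwise claims hold by construction. The difference $X_j-Z_j$ never increases, and it decreases at rate at least $\theta(X_j-Z_j)$. Its mean at time $\tau$ is thus at most $Se^{-\theta\tau}=e^{-\ell}$.

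In either case, a union bound gives $de^{-\ell}\le\varepsilon/2$. $\square$

If the leader rejects everything, then $Z\equiv0$. Therefore, from any initial state,
$$P(X(\tau)=0)\ge1/2\quad\text{under the policy that rejects everything.}\tag{3}$$

### A.2 FINDING A SEED

Let $A_j$ count the leader's class-$j$ admissions up to time $\tau$. Let $\mathcal E$ be the event that $Z(\tau)=X(\tau)$ and $A_j<n_j$ for all $j$.

The intensity of class-$j$ admissions is at most $\lambda_j(0)$, so $\mathbb E e^{A_j}\le e^{(e-1)\lambda_j(0)\tau}$. Hence $P(A_j\ge n_j)\le e^{-\ell}$, and $P(\mathcal E)\ge1-\varepsilon$.

**Lemma 2.** *On $\mathcal E$, some seed $m$ satisfies $Y^m(\tau)=X(\tau)$.*

*Proof.* We construct a path $y\le Z$ backward from $y(\tau)=Z(\tau)$. Since $Z\le X$, this path stays in $\mathcal X$. There are finitely many admissions, matches and rings, and each concerns one class.

Consider an event of class $j$. Use superscripts $-$ and $+$ for values just before and after it, and suppose $y^+\le Z^+$ is given. If $y_j^+=0$, set $y^-=y^+$. Otherwise $Z_j^+\ge1$, and we distinguish five cases.

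- *An admission.* Set $y^-=y^+-e_j$. Item 1 of Lemma 1 gives $y^-\le Z^-$.
- *A match.* Set $y^-=y^+$. Then $y^-\le Z^+\le Z^-$.
- *A residual ring that spares the leader.* Set $y^-=y^+$. Since $U\ge\tilde\gamma_j(X^-)\ge\tilde\gamma_j(y^-)$, the ring also spares a follower at $y^-$.
- *A residual ring that removes an entity from the leader.* Item 2 gives $Z_j^-=Z_j^++1$, so $y^++e_j\le Z^-$. If $U<\tilde\gamma_j(y^++e_j)$, set $y^-=y^++e_j$. Otherwise $U\ge\tilde\gamma_j(y^+)$ by monotonicity, and we set $y^-=y^+$. Either way, the ring takes a follower from $y^-$ to $y^+$.
- *A base ring.* The map $\phi$ of item 3 sends $\{0,\dots,Z_j^-\}$ onto $\{0,\dots,Z_j^+\}$. Choose $y_j^-\le Z_j^-$ with $\phi(y_j^-)=y_j^+$, leaving the other coordinates unchanged.

At time zero we obtain $y(0)\le Z(0)=0$.

By construction, a coordinate that is zero at some time is zero at all earlier times. Read forward, $y_j$ therefore either vanishes throughout, or becomes positive at an admission and stays positive. In the latter case it copies that admission and every later one.

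Choose $J\in\mathcal J$ containing the support of $X(\tau)$. For $j\in J$, let $m_j$ be the number of class-$j$ admissions immediately after which $y_j=0$. Put $m_j=\infty$ elsewhere. This is a seed, since $m_j\le A_j<n_j$ on $J$.

Because $y\le X$, the proviso in Algorithm 1 always holds along $y$. Forward induction over the events now gives $Y^m=y$. $\square$

**Lemma 3.** *Let $Y$ be the follower with an independent uniform seed. Some policy started from the empty state has the same distribution as $Y$ at every time.*

*Proof.* Let $\xi_j(t)$ be the intensity of upward jumps of $Y_j$. Since $\lambda_j$ is non-increasing,
$$\xi_j(t)\le\lambda_j(X(t-))\,1_{Y(t-)\le X(t-)}\le\lambda_j(Y(t-)).$$
The downward intensity is $\gamma_j(Y(t-))$. Put $\bar\xi_j(t,y)=\mathbb E[\xi_j(t)\mid Y(t-)=y]$. By Dynkin's formula, the law of $Y(t)$ solves the forward equations with rates $\bar\xi_j$ and $\gamma_j$.

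Now consider the policy that never matches and admits each potential class-$j$ joiner with probability $\bar\xi_j(t,y)/\lambda_j(y)$. Its law solves the same finite linear system, whose solution is unique. $\square$

*Proof of Proposition 1.* The seed is independent of the leader and the clocks. By Lemma 2,
$$P(Y(\tau)\in F)\ge\frac1K\,P(X(\tau)\in F,\ \mathcal E).$$
Apply $P(\mathcal E)\ge1-\varepsilon$ and Lemma 3. $\square$

*Proof of Corollary 1.* Reject everything until the queue is empty. By (3), this takes expected time at most $2\tau$. Then imitate, for time $\tau$, a leader started in its stationary distribution. This reaches $z$ with probability at least $\nu/(2K)$. Repeating until success takes expected time at most $3\tau\cdot2K/\nu$. $\square$

## B BOUNDS ON THE BIAS

### B.1 THE UPPER BOUND

*Proof of Proposition 2.* Normalize $\min h=0$. Equation (1) gives $Q^ah\le R$ for every action, and $Q^ah\ge-R$ for a maximizing action.

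Start at a minimizer of $h$ and reject everything. Then $\mathbb Eh(X(\tau))\le R\tau$, so (3) gives $h(0)\le2R\tau$. Consequently, every policy started from the empty state satisfies
$$\mathbb Eh(Y(\tau))\le3R\tau.$$

Next, let the leader start at a maximizer of $h$ and use maximizing actions. Then $\mathbb Eh(X(\tau))\ge H-R\tau$. Apply Proposition 1 to $F=\{h>u\}$ and integrate over $u\in[0,H]$:
$$3R\tau\ge\mathbb Eh(Y(\tau))\ge\frac{H-R\tau-H/2}{K}.$$
Thus $H\le(6K+2)R\tau\le8RK\tau$. $\square$

### B.2 THE LOWER BOUND

Fix $k\ge8$, let $n\to\infty$, and put
$$L=2\lceil\log^2n\rceil,\qquad v=10k,\qquad b=100k^2,\qquad S=nk(k+1)/2.$$
Implicit constants depend only on $k$. A probability is *negligible* if it is $n^{-\omega(1)}$.

We define two models. Both have $k$ *main* customer classes, indexed modulo $k$, which share the buffer $\sum_jx_j\le S$. When there is room, class $j$ joins at rate $bn\,1\{x_{j+1}\le5n/2\}$.

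- In Model I, class $j$ abandons at rate $n\,1\{x_j>0\}$.
- In Model II, each main class has a *companion* class, with count $w_j\le L$. When it has room, the companion joins at rate $bL\,1\{x_{j+1}\le5n/2\}$. The companion abandons at rate $w_j$, and the main class at rate $x_j(1+w_j/L)$.

All references to companions are to be ignored in Model I.

Let $\psi$ have period $k$, with $\psi(s)=1+(k-1)s$ on $[0,1]$ and $\psi(s)=k+1-s$ on $[1,k]$. Define the closed curve $c_j(s)=n\psi(s-j)$. If $f$ is the fractional part of $s$, the coordinates of $c(s)/n$ are
$$1+(k-1)f,\quad k-f,\quad k-1-f,\quad\dots,\quad 2-f.$$
Hence the coordinates of $c(s)$ sum to $S$, they lie in $[n,kn]$, and at least $k-3$ of them are at least $3n$. Let
$$G=\{\text{states such that, for some }s,\ \ x_j\ge c_j(s)-L\ \text{ and }\ w_j\ge L/2\ \text{ for all }j\}.$$
This set is upward closed in $\mathcal X$. Servers arrive at rate $kbn\,1_G$, cannot wait, and may be matched with any main class. The only reward is the holding reward $1_G$. Model I satisfies Assumption 1 with $q=n$, and Model II satisfies Assumption 2 with $\theta=1$.

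The buffer constraint makes $G$ thin. If $x\in G$ with parameter $s$, then $\sum_j(x_j-c_j(s))\le0$, so $\|x-c(s)\|_\infty\le kL$. Rounding $s$ to a multiple of $1/n$ gives a set $\mathcal C$ of $kn$ points of the curve such that
$$x\in G\quad\Longrightarrow\quad\|x-c\|_\infty\le2kL\ \text{ for some }c\in\mathcal C.\tag{4}$$

We first show that $G$ can be sustained.

**Lemma 4.** *For some initial state and policy, the probability of leaving $G$ before time $n^{3k}$ is negligible.*

*Proof.* Put $E_j(t)=X_j(t)-c_j(vt)+L/2$, and start with $E_j=0$ and $w_j=L$ for all $j$. The reference point $c(vt)$ has period $1/10$. In each period, class $j$ has one *window*, of length $1/v$, in which $c_j(vt)$ increases.

Admit main class $j$ exactly when it is in its window and $E_j<0$. Admit companions whenever possible. For each server, choose $j$ uniformly and match with class $j$ exactly when $E_j>0$.

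Let $\zeta$ be the first time that some $|E_j|\ge L/2-1$ or some $w_j<L/2$. Before $\zeta$ we have $c_j-L<X_j<c_j$. So the state is in $G$, the shared buffer has room, and each main abandonment rate is at most $2kn$. In window $j$ we also have $X_{j+1}<c_{j+1}\le2n$, so class $j$ and its companion do arrive.

Before $\zeta$, the drift of $E_j$ is therefore:

- at most $vn-bn\le-n$ when $E_j>0$;
- at least $vn-2kn\ge n$ when $E_j<0$ outside its window;
- at least $bn-2kn-(k-1)vn\ge n$ when $E_j<0$ in its window.

The jumps of $E_j$ have size one and total rate at most $2bn$. With $\eta=1/(2b)$, Taylor's formula bounds the drift of $\cosh(\eta E_j)$ by
$$-n\eta\,|\sinh(\eta E_j)|+2bn\eta^2\cosh(\eta E_j)\le n.$$
By optional stopping, the probability that $\zeta\le n^{3k}$ and $|E_j(\zeta)|\ge L/2-1$ is at most $(1+n^{3k+1})/\cosh(\eta(L/2-1))$. This is negligible.

Generate each companion's arrivals and abandonments by thinning clocks of rates $bL$ and $L$. Outside a negligible event, two things hold in every period up to time $n^{3k}$. The abandonment clock rings at most $L/4$ times, and the arrival clock rings at least $2L$ times in the window. Then $w_j$ reaches $L$ in every period completed before $\zeta$. It follows that $w_j\ge L/2$ up to and including time $\min(\zeta,n^{3k})$. $\square$

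Next we show that a class left alone is unlikely to hit a given value. Put $t_0=1/(8b)$.

**Lemma 5.** *Let a main class and its companion evolve by abandonments only, from any initial state. For every integer $u\ge n/2$,*
$$P\big(x_j(t_0)=u,\ w_j(t_0)\ge L/2\big)\le p,$$
*where $p=O(n^{-1/2})$ in Model I and $p=O(L^2/n)$ in Model II.*

*Proof.* In Model I this is a point probability of a Poisson variable with mean $nt_0$.

In Model II we may assume $x:=x_j(0)\ge u$ and $w_j(0)\ge L/2$. Let
$$I=\int_0^{t_0}w_j(t)\,dt=\sum_{i=1}^{w_j(0)}\min(\omega_i,t_0),$$
where the $\omega_i$ are independent unit exponentials. Given these, $x_j(t_0)$ is binomial with $x$ trials and success probability $\chi=e^{-t_0-I/L}\ge1/2$.

With probability at most $e^{-t_0L/2}$, all $\omega_i\ge t_0$. On the event $\omega_i<t_0$, conditioning on the other lifetimes shows that $I$ has subdensity at most one. Summing over $i$, the rest of the law of $I$ has density at most $L$. The corresponding part of the law of $\chi$ has density at most $2L^2$. The required probability is therefore at most
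$$e^{-t_0L/2}+2L^2\int_0^1\binom xu z^u(1-z)^{x-u}\,dz=e^{-t_0L/2}+\frac{2L^2}{x+1}.\qquad\square$$

**Lemma 6.** *Let $\sigma$ be the first entry time into $G$ from the empty state. Under any policy, for $1\le T\le n^k$,*
$$P(\sigma\le T)=O\big(n^2T(Lp)^{k-3}\big)+n^{-\omega(1)}.$$

*Proof.* Generate events by thinning independent clocks of total rate $O(n)$, using rate $bn$ for the arrivals of each main class. Consider the times $t\le T$ that are multiples of $1/n$. Outside a negligible event, every such $t$ has two properties:

- each main class has at most $n/4$ arrivals in $[(t-t_0)^+,t]$;
- at most $L$ events occur in $(t,t+1/n]$.

Suppose these hold and $\sigma\in(t,t+1/n]$. By (4), there is $c\in\mathcal C$ such that the main counts are within $3kL$ of $c$ throughout $[t,\sigma]$. Fix $k-3$ indices $j$, depending only on $c$, with $c_{j+1}\ge3n$.

The first property forces $t\ge t_0$. For each chosen $j$, it also gives
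$$X_{j+1}\ge3n-3kL-n/4>5n/2\quad\text{throughout }[t-t_0,\sigma].$$
So neither class $j$ nor its companion receives an arrival in this interval. No server arrives before $\sigma$.

On $[t-t_0,t]$, each chosen pair thus agrees with the process that starts from its state at $t-t_0$ and is driven only by its own abandonment clocks. That process must end with $|x_j-c_j|\le3kL$ and $w_j\ge L/2$.

For fixed $t$ and $c$, these abandonment-only processes are independent given the history up to $t-t_0$. By Lemma 5, they all end as required with probability at most $((6kL+1)p)^{k-3}$. Take a union bound over the $O(nT)$ times and the $kn$ points of $\mathcal C$. $\square$

*Proof of Proposition 3.* Lemma 6 bounds the entry probability by $\tilde O(Tn^{(7-k)/2})$ in Model I and by $\tilde O(Tn^{5-k})$ in Model II.

Divide all rates in Model I by $n$. Then $q=1$, $\kappa=O(1)$, and its bound becomes $\tilde O(Tn^{(5-k)/2})$. In Model II, $\Pi=(1+bn)^k(1+bL)^k=n^{k+o(1)}$. In both cases $P(\sigma\le3T_*)=o(1)$, uniformly over policies.

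Let $x_0$ be the initial state of Lemma 4. By (2),
$$2H\ge V_{3T_*}(x_0)-V_{3T_*}(0)\ge(3-o(1))T_*,$$
so $H\ge T_*$ for large $n$.

Proposition 2 gives $H=o(n^{3k})$. Lemma 4 and (2), applied at time $n^{3k}$, then give $g^*=1-o(1)$. From the empty state, the expected reward up to any time $T\le T_*$ is $o(T)$. This proves the regret statement. $\square$

### B.3 WEAKER FORMS OF MONOTONICITY

*Proof of Proposition 4.* Let $n\ge4$, $S=2n$ and $\mathcal X=\{0,\dots,S\}^2$. There are no matches, and the holding reward is $1\{\min(x_1,x_2)\ge n\}$.

For item 1, each nonempty class abandons at rate $2$. When it has room, it joins at rate $4$ if the other class has at least $n$ entities, and at rate $1$ otherwise.

Start from the empty state under any policy. Until a coordinate reaches $n$, the function $2^{x_1}+2^{x_2}$ has drift at most $2$. So a coordinate reaches $n$ by time $T$ with probability at most $(2+2T)2^{-n}$.

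Start instead from $(S,S)$ and admit everything. Until a coordinate falls to $n$, the function $2^{S-x_1}+2^{S-x_2}$ has drift at most $4$. The corresponding probability is at most $(2+4T)2^{-n}$. By (2),
$$2H\ge T\big(1-(4+6T)2^{-n}\big).$$
Taking $T=2^{n-5}$ gives $H\ge2^{n-7}$.

For item 2, let each class join at rate $2$ when it has room. Let a nonempty class abandon at rate $1$ if the other has at least $n$ entities, and at rate $4$ otherwise. The same two functions apply, with their drift bounds exchanged.

For item 3, add to the first example a third class that affects neither the other classes nor the reward. Give it abandonment rate $2$ and arrival rate $8-\lambda_1-\lambda_2$. The total arrival rate is constant, and the estimates are unchanged. $\square$

## C REGRET ANALYSIS

We use Theorem 3.5 and Lemma 3.2 of Zamir et al. (2026), in the following form. Consider a weakly communicating MDP with $\mathsf S$ states, $\mathsf A$ actions, known rewards in $[0,1]$, and at most $\Gamma$ successors for each state-action pair. Suppose $H'\ge1$ is known and is at least twice the span of the optimal bias. Then FOCUS has regret
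$$\tilde O\big(\sqrt{H'\mathsf S\mathsf AT}+\Gamma H'\mathsf S\mathsf A\big)$$
with probability at least $1-\delta$.

*Proof of Proposition 5.* Take as state the pair $(x,e)$, where $e$ is the event in the current slot: an arrival type, an abandonment class, or no event. An action is a response to $e$. It determines the slot reward $r\in[-2,2]$ and the next queue state $x'$. Therefore
$$\mathsf S\le|\mathcal X|(N+d+1),\qquad\mathsf A\le d+2,\qquad\Gamma\le N+d+1.$$
The queue can empty under every policy, so this MDP is unichain and weakly communicating.

Define $\tilde h(x,e)=\max\{r+h(x')\}$, where the maximum is over responses to $e$. Equation (1) says that $\sum_eP(e\mid x)\tilde h(x,e)=g^*+h(x)$. Hence $(g^*,\tilde h)$ solves the optimality equation of the augmented MDP.

The span of $\tilde h$ is at most $H+4$. Since $R\le4$, Proposition 2 bounds this by $32K\tau+4\le32\bar H$. Rescale the rewards to $[0,1]$ and apply the quoted result. $\square$
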